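# Catalogues of patterns, and proper learning of polynomial-size DNF to inverse polynomial error in time $2^{O(n^{1/2-c})}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set with $n$ binary attributes can have exponentially many Pareto-optimal patterns. We show that all of them can be replaced by one much shorter list of terms, provided that a fraction $\varepsilon$ of the negative observations may be covered. The list is computed from the negative observations alone and has $2^{O(n^{1/2-c}\log(2/\varepsilon))}$ terms, where $c>0$ is a small absolute constant. Every pattern is contained in a union of listed terms which covers at most an $\varepsilon$ fraction of the negative observations. As a consequence, $s$-term DNFs can be PAC learned to error $\varepsilon$ under every distribution, with DNF hypotheses, in time $2^{O(n^{1/2-c}\log(2s/\varepsilon))}$. For $s$ and $1/\varepsilon$ polynomial in $n$, this improves on the bound $2^{\tilde O(\sqrt n)}$ of Alekhnovich, Braverman, Feldman, Klivans and Pitassi, a bound known to be optimal for proper learning from equivalence queries. The proof is based on a structural theorem about transversals, obtained with a lower bound sieve.

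*Keywords:* Logical analysis of data; Strong patterns; Proper learning; Transversals; Boolean functions

## 1. Introduction

In the logical analysis of data (LAD), positive and negative observations are given as binary vectors, and the positive ones are to be explained by *patterns*, i.e., conjunctions which hold for some positive observation and for no negative one. A collection of patterns accounting for all the positive observations is a *theory*. Hammer, Kogan, Simeone and Szedmák [9] compared patterns by the sets of observations supporting them. They found experimentally that the Pareto-optimal patterns for this preference, the *strong* patterns, classify well. They also proved that there can be exponentially many strong patterns, and that generating the strong spanned ones is at least as hard as monotone dualization.

Their results leave open how large a pool of terms must be in order to do the work of all the Pareto-optimal patterns. The goal of this paper is to show that a small pool suffices if a few negative observations may be covered. We construct, from the negative observations alone, a *catalogue* of

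$$2^{O(n^{1/2-c}\log(2/\varepsilon))}$$

terms, where $c=10^{-7}$. Every pattern lies in a union of catalogued terms which covers at most an $\varepsilon$ fraction of the negative observations.

The significance of an exponent below $1/2$ comes from learning theory. Constructing an accurate theory from random observations is the problem of *properly* learning a disjunctive normal form (DNF) in the model of Valiant [15]. Here "properly" means that the hypothesis is a DNF, possibly larger than the target. Alekhnovich et al. [1] solved this problem for $s$-term targets in time $n^{O(\sqrt{n\log s})}\mathrm{poly}(1/\varepsilon)$. Hellerstein et al. [10] obtained the same bound by a simpler method, and extended it to equivalence queries. They also showed that proper learning of polynomial-size DNFs from equivalence queries requires time $2^{\Omega(\sqrt{n\log n})}$. The $2^{\tilde O(n^{1/3})}$ algorithm of Klivans and Servedio [12] is faster, but it returns a polynomial threshold function rather than a DNF.

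Catalogues give a distribution-free proper learner running in time $2^{O(n^{1/2-c}\log(2s/\varepsilon))}$. For polynomial $s$ and $1/\varepsilon$, this is, to our knowledge, the first such learner with an exponent below $1/2$. The algorithms of [1,10] fit the sample exactly and ours does not, so they remain better for exponentially small $\varepsilon$. Our constant $c$ has not been optimized, and the construction is not meant for practical use.

The square root also appears in the communication complexity of set disjointness under product distributions, where it is unavoidable [4,11]. We get below it by using the fact that the literals of a pattern exclude *every* negative observation. We show that this forces the literals to be partly predictable from a short description. The conclusion resembles the hypergraph container theorems [5,13], but the proof is different. It uses Selberg's lower bound sieve weights (see [8]), the construction of a model by multiplicative updates (as in [14]), the estimation of dense polynomials from samples [3], and the separation of a set into a core and a spread part (as in [2]).

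Section 2 contains the definitions. In Section 3 we prove the structural theorem on transversals. In Section 4 we use it to generate catalogues. Section 5 derives the consequences for Pareto-optimal theories and for learning.

## 2. Notation and terminology

We follow the terminology of [9]. A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint sets of positive and negative points of $\{0,1\}^n$. We allow repeated points, count them with multiplicity, and assume $|T|,|F|\le 2^n$.

A *term* $C$ is a conjunction of literals, $\mathrm{Lit}(C)$ is its set of literals, and $S(C)$ is the subcube of the points it *covers*. A *pattern* is a term covering a point of $T$ and no point of $F$. A *theory* is a set of patterns which together cover $T$. A pattern is:

- *strong* if no pattern covers a proper superset of its positive points;
- *spanned* if its subcube is the smallest one containing its positive points;
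- *prime* if deleting any literal gives a term which is not a pattern.

**Definition 2.1.** A list $\mathcal L$ of terms is an *$\varepsilon$-catalogue* for $F$ if, for every term $P$ covering no point of $F$, there are pairwise disjoint terms in $\mathcal L$ which together cover all of $S(P)$ and at most $\varepsilon|F|$ points of $F$.

**Example 2.2.** Let $n=2m$, let $T$ consist of the unit vectors $e_i$, and let $F=\{e_i+e_{m+i}: i\le m\}$. This pdBf has $2^m$ strong spanned patterns [9, Corollary 5.7], each setting one variable of every pair to 0. Consider the $2m$ terms stating that the first 1 is in a given position and that the paired variable is 0, together with the term covering only the zero vector. These $2m+1$ disjoint terms cover all $2^m$ patterns and no negative point.

**Example 2.3.** If $F$ is the set of points of odd weight, every term avoiding $F$ covers a single point. A 0-catalogue then needs $2^{n-1}$ terms. Thus some tolerance is necessary in general.

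To a point $X$ we associate the set $x$ of literals which are false at $X$. A term $P$ covers no point of $F$ exactly when $\mathrm{Lit}(P)$ is a *transversal* of the sets associated to $F$, i.e., meets each of them.

Let $N=2n$ be the number of literals. For a power $\kappa$ of 16, put

$$J=\kappa^3,\qquad \Lambda=\kappa^{6000},\qquad t=\Lambda^{60},\qquad k=t/\sqrt\kappa .$$

We fix the least such $\kappa$ with $N\le t^2/(6\kappa^{3/4})$. Then $N=\Theta(t^2\kappa^{-3/4})$, $\log N=O(\log\kappa)$, and

$$8N/k\le t,\qquad 32N^2\le tk^3,\qquad k=O(N^{1/2}\kappa^{-1/8}).\tag{1}$$

Since $\kappa\ge N^{1/720000}$, we have

$$k\log^3 n=O(n^{1/2-c}),\qquad c=10^{-7}.\tag{2}$$

We assume throughout that $n$, and hence $\kappa$, is sufficiently large. For bounded $n$ the list of all terms is a catalogue of bounded size. For a vector $z$ and a set $A$ of indices, we write $z_A=\prod_{a\in A}z_a$.

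## 3. Transversals of diffuse families

In this section $U$ is an ordered set with $|U|\le N$, and $\mathcal F$ is a non-empty family of subsets of $U$, with repetitions allowed. Let $q(G)$ be the fraction of the members which contain $G$. Put $q(C\mid G)=q(C\cup G)/q(G)$, with value 0 if $q(G)=0$. We identify an element with its singleton.

A *context* is a set of at most $3J$ elements. An element $v$ is *heavy over* $G$ if $q(v\mid G)>\Lambda/t$.

**Definition 3.1.** The family $\mathcal F$ is *diffuse* if

1. every member has at most $t$ elements;
2. no element is heavy over $\emptyset$;
3. for every context $G$, the sum of $q(v\mid G)$ over the elements $v$ heavy over $G$ is at most $t/\Lambda^4$.

**Theorem 3.2.** *There is a procedure which, given $\mathcal F$ and a binary string $\sigma$ of length at most $\Lambda^{48}$, computes a set $W_\sigma\subseteq U$ in time $2^{\sqrt t}\,\mathrm{poly}(|\mathcal F|)$, and which has the following property. If $\mathcal F$ is diffuse and $B$ is a transversal of $\mathcal F$ with $|B|\le t$, then for some $\sigma$*

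$$|B\cap W_\sigma|>\kappa\left(|\sigma|+|W_\sigma|/t\right).$$

The procedure recognizes three kinds of strings, which are introduced during the proof. The meaning of a string never depends on $B$, and malformed strings give the empty set.

For the rest of the section we assume that $\mathcal F$ is diffuse and that $B$ is a counterexample. Thus $B$ is a transversal, $|B|\le t$, and

$$|B\cap W_\sigma|\le\kappa\left(|\sigma|+|W_\sigma|/t\right)\quad\text{for all }\sigma.\tag{3}$$

We shall deduce from (3) that, once clusters of correlated elements are accounted for, $B$ resembles a sparse random set. A sieve will then show that $B$ misses some member of $\mathcal F$.

### 3.1. Conditional frequencies and clusters

**Lemma 3.3.** *For every context $G$ we have $\sum_{v\in B}q(v\mid G)\le2\kappa^5$. The same sum, restricted to the $v$ with $\Lambda/t<q(v\mid G)<1/\Lambda$, is at most $2\kappa^5/\Lambda$.*

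**Proof.** A string of the *first kind* names a context $G$ and two elements $v',v''$. It describes the set

$$\{v: q(v'\mid G)\le q(v\mid G)\le q(v''\mid G)\},$$

and its length is at most $\kappa^4$.

Suppose that $g:U\to[0,1]$ is such that every non-empty set $\{v:g(v)>\tau\}$, $\tau>0$, has this form. Integrating (3) over $\tau\in(0,1)$ gives

$$\sum_{v\in B}g(v)\le\kappa^5+\frac\kappa t\sum_{v\in U}g(v).$$

For the first claim take $g(v)=q(v\mid G)$, whose total is at most $t$. For the second take $g(v)=\Lambda q(v\mid G)$ on the stated range and 0 elsewhere. Its total is at most $t/\Lambda^3$ by diffuseness. □

For $|G|<3J$ and $u$ with $q(u\mid G)\ge1/(\Lambda t)$, define

$$\Gamma_G(u)=\{v:\ q(v\mid G)\le\Lambda/t,\ \ q(v\mid G\cup u)\ge1/\Lambda\}.$$

For all other $u$ put $\Gamma_G(u)=\emptyset$. Diffuseness gives $|\Gamma_G(u)|\le t/\Lambda^3$. Moreover, for $v\in\Gamma_G(u)$,

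$$q(u\mid G\cup v)=\frac{q(v\mid G\cup u)\,q(u\mid G)}{q(v\mid G)}\ge\Lambda^{-3}.\tag{4}$$

Given a graph on $B$, call $u\in B$ *bad for* $G$ if $\Gamma_G(u)$ contains an element of $B\setminus\{u\}$ which is not adjacent to $u$.

**Lemma 3.4.** *There is a graph on $B$, of maximum degree at most $\Lambda^8$, such that every $G$ with $|G|<3J$ has fewer than $t/\Lambda^2$ bad elements.*

**Proof.** Start with no edges. While some $G$ has at least $t/\Lambda^2$ bad elements, perform a round: from each bad $u$ add one arc to an element witnessing that $u$ is bad. Adjacency ignores the direction of the arcs. A round increases each out-degree by at most 1. By (4) and Lemma 3.3, it increases each in-degree by at most $2\kappa^5\Lambda^3\le\Lambda^4$. It suffices to show that there are fewer than $\Lambda^3$ rounds.

Otherwise, stop after $\Lambda^3$ rounds. There are at least $\Lambda t$ arcs, all out-degrees are at most $\Lambda^3$, and all in-degrees are at most $\Lambda^7$.

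We can now choose $\Lambda^4$ vertices successively so that each has at least $\Lambda/2$ out-neighbors not reached from the earlier ones. Indeed, at most $\Lambda^7$ vertices have been reached at any stage. At most $\Lambda^{14}\le\Lambda t/2$ arcs enter them, and there are at most $t$ vertices.

A string of the *second kind* names $\Lambda^3$ contexts $G$ and $\Lambda^4$ elements $u$, and describes the union $W$ of all the corresponding sets $\Gamma_G(u)$. Its length is at most $\kappa\Lambda^4$, and $|W|\le\Lambda^4t$. For the contexts of our rounds and the vertices just chosen, $|B\cap W|\ge\Lambda^5/2$. This contradicts (3). □

Fix such a graph. An *atom* is a pair $a=(u,\ell)$ with $u\in U$, $\ell\subseteq U$ and $|\ell|\le\Lambda^8$. The element $u$ is its *base*. The atom *occurs* in a set $x$ if $u\in x$ and $\ell\cap x=\emptyset$. Let $\mathcal A$ be the set of all atoms. Each atom can be named with $\Lambda^9$ bits.

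For $u\in B$, the *true atom* of $u$ is $(u,\ell)$, where $\ell$ consists of the neighbors of $u$ which precede $u$ in $U$. Two properties are immediate.

- **(A1)** A true atom occurs in every $x\in\mathcal F$, namely that of the first element of $x\cap B$.
- **(A2)** Two true atoms occurring in the same set have distinct, non-adjacent bases.

We apply $q$, and the words "context" and "heavy", to atoms by passing to their bases. The size $|A|$ of a set of atoms always counts atoms.

### 3.2. A sieve polynomial

Call a non-negative vector $z\in\mathbb R^{\mathcal A}$ *admissible* if the atoms with any one base have total weight at most $\kappa^2/t$. For such $z$ and every context $G$, diffuseness gives

$$\sum_a z_a\,q(a\mid G)\le\kappa^2,\qquad \sum_{a\text{ heavy over }G}z_a\,q(a\mid G)\le\kappa^2/\Lambda^4.\tag{5}$$

A set $C$ of atoms is *dense over* $G$ if $q(C\mid G)>(\Lambda^2/t)^{|C|}$. An inclusion-minimal dense set is a *circuit over* $G$.

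**Lemma 3.5.** *If $z$ is admissible, $d\ge1$ and $|G|+d\le3J$, then*

$$\sum_{C\text{ dense over }G,\ |C|=d}q(C\mid G)\,(2z)_C\le\kappa^{-300d}.$$

**Proof.** Order a dense set $C$, and write $q(C\mid G)$ as a product of $d$ successive conditional frequencies. If $h$ of them exceed $\Lambda/t$, then $(\Lambda/t)^{d-h}>(\Lambda^2/t)^d$, and so $h>d/60$.

Fix the positions of these factors, in one of at most $2^d$ ways. Sum over the atoms from the last to the first, using (5). The total is at most

$$2^d(2\kappa^2)^d\Lambda^{-4d/60}=(4\kappa^{-398})^d.\qquad\square$$

Fix an admissible $z$ and a member $x$. Let $\mathcal S_x$ consist of the sets of at most $J$ atoms which occur in $x$ and contain no circuit over $\emptyset$. This collection is closed under taking subsets. Since $\mathcal F$ is diffuse, it contains every single atom occurring in $x$.

For Boolean variables $Y_a$, put

$$\chi_a=\frac{z_a-Y_a}{1-z_a},\qquad \zeta_a=\frac{z_a}{1-z_a},\qquad Q_x=\sum_{I\in\mathcal S_x}\chi_I,\qquad M_x=\sum_{I\in\mathcal S_x}\zeta_I\ge1 .$$

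Let $\Psi_x$ be the multilinear polynomial which agrees on Boolean vectors with

$$\Big(1-\sum_{a\text{ occurs in }x}Y_a\Big)\,Q_x^2\big/M_x.\tag{6}$$

Expand it as $\Psi_x(Y)=\sum_Aw_x(A)\,(Y-z)_A$, and let $w(A)$ be the average of $w_x(A)$ over $x\in\mathcal F$.

**Lemma 3.6.** *For every admissible $z$ the following statements hold.*

1. *$w(\emptyset)\ge1/2$.*
2. *$|w(A)|\le\kappa^{3|A|}q(A)$ for $A\ne\emptyset$.*
3. *If $w(A)\ne0$, then $|A|\le2J+1$, the atoms of $A$ occur together in some member, and every $K\subseteq A$ satisfies $q(K)\le(\Lambda^2/t)^{|K|/3}$.*

**Proof.** Let the $Y_a$ be independent with means $z_a$. The functions $\chi_I$ are orthogonal, and $\mathbb E\chi_I^2=\zeta_I$. Hence $\mathbb EQ_x^2=M_x$. Note also that $w_x(\emptyset)=\mathbb E\Psi_x$, $|\chi_a|\le1$ and $\zeta_a\le2z_a$.

(1) Substituting $Y_a=1$ gives $\chi_a=-1$. The terms $I$ and $I\cup a$ of $Q_x$ then cancel whenever both are present. Therefore

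$$1-w_x(\emptyset)=\frac1{M_x}\sum z_a\zeta_I,$$

where the sum is over the $a$ occurring in $x$ and the $I\in\mathcal S_x$ with $I\cup a\notin\mathcal S_x$.

The atoms occurring in $x$ have total weight at most $\kappa^2$. So the pairs with $|I|=J$ contribute at most $\kappa^2(2\kappa^2)^J/J!=o(1)$.

For any other pair, $I\cup a$ contains a circuit $C$ over $\emptyset$, with $a\in C$ and $I\setminus C\in\mathcal S_x$. After division by $M_x$, these pairs contribute at most $\sum|C|(2z)_C$, summed over the circuits of size at most $J$ which occur in $x$. By Lemma 3.5, the average of this sum over $x$ is at most $\sum_{d\ge1}d\kappa^{-300d}=o(1)$.

(2) The coefficient $w_x(A)$ vanishes unless all atoms of $A$ occur in $x$, which happens for at most a fraction $q(A)$ of the members. It is the alternating sum of the $2^{|A|}$ expectations of $\Psi_x$ obtained by fixing the variables of $A$.

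After such a fixing, $Q_x$ is a combination of the $\chi_I$ with $I\in\mathcal S_x$ and $I\cap A=\emptyset$, with coefficients of absolute value at most $2^{|A|}$. Thus $\mathbb EQ_x^2\le4^{|A|}M_x$. Fixing one more variable gives $\mathbb EY_aQ_x^2\le z_a4^{|A|+1}M_x$ for $a\notin A$. Consequently

$$|w_x(A)|\le8^{|A|}(1+|A|+4\kappa^2)\le\kappa^{3|A|}.$$

(3) By (6), if $w_x(A)\ne0$ then $A$ is a union of two members of $\mathcal S_x$ and at most one further atom occurring in $x$. Hence every $K\subseteq A$ contains a member of $\mathcal S_x$ with at least $|K|/3$ atoms, and that member is not dense over $\emptyset$. □

### 3.3. Choice of the weights

Define the *core* of a set $A$ of atoms as follows. Start with $K=\emptyset$. While $A\setminus K$ contains a circuit over $K$, add to $K$ the first such circuit in some fixed order. The core is the final $K$. The remaining set $A\setminus K$ is not dense over $K$.

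To an admissible $z$ we associate two types of *arrays*. An array of order $j\ge1$ is a function $f$ on the $j$-element sets of atoms.

*Type I.* Given $K$ with $q(K)>0$ and $|K|+j\le2J+1$, put

$$f(I)=\frac{w(K\cup I)}{\kappa^{3|K|}q(K)}$$

if $I\cap K=\emptyset$ and $K$ is the core of $K\cup I$. Put $f(I)=0$ otherwise.

*Type II.* Given $G$ and $d\ge\max(60,j)$ with $|G|+d\le2J+1$, put

$$f(I)=\kappa^{300(d-j)}\sum_Cq(C\mid G)\,(2z)_{C\setminus I},$$

where $C$ ranges over the circuits over $G$ which have size $d$ and contain $I$.

Every array satisfies

$$|f(I)|\le(\Lambda^3/t)^j.\tag{7}$$

For Type I, this follows from Lemma 3.6(2) and $q(I\mid K)\le(\Lambda^2/t)^j$. For Type II with $j<d$, and $C$ as in the sum, the set $I$ is not dense over $G$. Hence $C\setminus I$ is dense over $G\cup I$, and Lemma 3.5 gives $f(I)\le q(I\mid G)\le(\Lambda^2/t)^j$. For $j=d$, minimality gives $f(I)\le(\Lambda^2/t)^{d-1}$, which is at most $(\Lambda^3/t)^d$ because $d\ge60$.

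Let $y$ be the characteristic vector of the true atoms.

**Lemma 3.7.** *There is an admissible $z$ with $\sum_az_a\le2t$ such that $\beta=y-z$ satisfies*

$$\Big|\sum_{|I|=j}f(I)\beta_I\Big|\le\Lambda^{-j}$$

*for every array $f$ of order $j$ associated to $z$.*

**Proof.** Put $\eta=\Lambda^{-4}$ and $\gamma=\Lambda^{-5}$.

*Tests.* For a positive vector $\omega\in\mathbb R^{\mathcal A}$, let $W(\omega)$ be the set of bases whose atoms have total weight more than $\kappa^2/t$. Let $z(\omega)$ be the admissible vector obtained by setting the weights of these atoms to 0.

An array $f$ of order $j$, associated to $z(\omega)$, defines a $j$-linear form on $\mathbb R^{\mathcal A}$. Its coefficient at distinct atoms $a_1,\dots,a_j$ is $(t/\Lambda^3)^jf(\{a_1,\dots,a_j\})$, and its other coefficients are 0. A *form for* $\omega$ is obtained from one of these by substituting unit vectors for some, or none, of the arguments. By (7), all its coefficients lie in $[-1,1]$.

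A *sample vector* is $3t/\Lambda^{17}$ times a sum of at most $\Lambda^{17}$ signed unit vectors. The *tests for* $\omega$ are the following functions from $\mathcal A$ to $[-1,1]$, together with their negatives:

- the constant 1;
- the indicator of the atoms with base in $W(\omega)$;
- the function $a\mapsto h(e_a,\xi_2,\dots,\xi_i)/(\eta t)^{i-1}$, truncated to $[-1,1]$ and rounded to a multiple of $1/t$, where $h$ is a form for $\omega$ with $i\ge1$ arguments and $\xi_2,\dots,\xi_i$ are sample vectors.

Given $\mathcal F$ and $\omega$, a test is specified by $O(J\Lambda^{17})$ atoms and signs and a few small integers. This takes at most $\Lambda^{27}$ bits.

*Updates.* Start with $\omega_a=1/|\mathcal A|$. While some test $g$ for $\omega$ has $\langle g,y-\omega\rangle>\gamma t$, multiply each $\omega_a$ by $1+\gamma g(a)/2$. The potential

$$\sum_a\omega_a-\sum_{a\text{ true}}\ln\omega_a$$

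is non-negative, and is initially at most $1+t\Lambda^9$. Since $\ln(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/2$, an update changes it by at most

$$-\frac\gamma2\langle g,y-\omega\rangle+\frac{\gamma^2t}4\le-\frac{\gamma^2t}4 .$$

There are therefore at most $\Lambda^{20}$ updates.

A string of the *third kind* lists at most $\Lambda^{20}$ successive tests, and describes $W(\omega)$ for the resulting $\omega$. Its length is at most $\Lambda^{48}$. To decode it, one repeats the updates, which does not require $B$. The polynomials involved have degree $O(J)$ in at most $2^{\Lambda^9}$ variables, and the rounding keeps the entries of $\omega$ short. Exact rational arithmetic thus takes time $2^{O(J\Lambda^9)}\mathrm{poly}(|\mathcal F|)$, which is within the bound of Theorem 3.2.

Let $\omega$ be the final vector, $z=z(\omega)$ and $W=W(\omega)$. Let $m$ be the weight removed in passing from $\omega$ to $z$. Then $|W|\le mt/\kappa^2$. The indicator test and (3) give

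$$m\le|B\cap W|+\gamma t\le\kappa\Lambda^{48}+m/\kappa+\gamma t,$$

so $m\le2\gamma t$. Hence

$$|\langle g,\beta\rangle|\le3\gamma t\quad\text{for every test }g\text{ for }\omega.\tag{8}$$

The constant test gives $\sum_az_a\le2t$, and so $\sum_a|\beta_a|\le3t$.

*From tests to forms.* We prove by induction on $i$ that every form $h$ for $\omega$ with $i$ arguments satisfies

$$|h(\beta,\dots,\beta)|\le(\eta t)^i.\tag{9}$$

This is clear for $i=0$. For $i\ge1$, the induction hypothesis shows that

$$g(a)=h(e_a,\beta,\dots,\beta)/(\eta t)^{i-1}$$

lies in $[-1,1]$. We must show that $|\langle g,\beta\rangle|\le\eta t$.

Consider the random vector which equals $\mathrm{sign}(\beta_a)e_a$ with probability $|\beta_a|/(3t)$ for each $a$, and 0 with the remaining probability. Form independent sample vectors $\xi_2,\dots,\xi_i$, each from $\Lambda^{17}$ independent copies of it. Each $\Delta_l=\xi_l-\beta$ has mean 0, and for every linear functional $\lambda$,

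$$\mathbb E\,\lambda(\Delta_l)^2\le9t^2\Lambda^{-17}\sum_a\frac{|\beta_a|}{3t}\lambda(e_a)^2.$$

Expand $h(e_a,\beta+\Delta_2,\dots,\beta+\Delta_i)$ by multilinearity. Distinct summands are orthogonal. Apply the last inequality in each random argument, and then the induction hypothesis. A summand with $p$ random arguments is seen to have second moment at most

$$(9t^2\Lambda^{-17})^p(\eta t)^{2(i-1-p)}.$$

Thus $h(e_a,\xi_2,\dots,\xi_i)/(\eta t)^{i-1}$ has mean $g(a)$, and its variance is at most

$$(1+9\Lambda^{-9})^{i-1}-1\le\eta^2/36 .$$

Truncation does not increase the distance from $g(a)$. So for some choice of the samples, the resulting test $\hat g$ satisfies

$$\sum_a|\beta_a|\,|g(a)-\hat g(a)|\le\eta t/2+3.$$

Together with (8), this gives $|\langle g,\beta\rangle|\le3\gamma t+\eta t/2+3\le\eta t$, and proves (9).

For the form defined by an array $f$, inequality (9) reads $j!\,(t/\Lambda^3)^j|\sum_If(I)\beta_I|\le(\eta t)^j$. The lemma follows. □

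### 3.4. The contribution of the circuits

Fix $z$ and $\beta$ as in Lemma 3.7. Put $\nu_a=1$ if $a$ is true, and $\nu_a=z_a$ otherwise. Then

$$|\beta_a|\le\nu_a\le\beta_a+2z_a,\qquad\sum_a\nu_a\le3t.$$

By Lemma 3.3 and (5), every context $G$ satisfies

$$\sum_a\nu_a\,q(a\mid G)\le\kappa^6.\tag{10}$$

Call a circuit over $G$ *forced* if it consists of one atom $a$ with $q(a\mid G)\ge1/\Lambda$.

**Lemma 3.8.** *Let $d\ge1$ and $|G|+d\le2J+1$. Then*

$$\sum_Cq(C\mid G)\,\nu_C\le\kappa^{-80d},$$

*where $C$ ranges over the unforced circuits over $G$ of size $d$ whose atoms occur together in some member of $\mathcal F$.*

**Proof.** First let $d\ge60$. We have

$$\nu_C\le\sum_{I\subseteq C}\beta_I(2z)_{C\setminus I}.$$

Multiply by $q(C\mid G)$, sum over all circuits of size $d$, and group the terms by $j=|I|$. Lemma 3.5 bounds the group $j=0$ by $\kappa^{-300d}$. Lemma 3.7, for arrays of Type II, bounds each other group by $\kappa^{-300(d-j)}\Lambda^{-j}$. The total is at most $(d+1)\kappa^{-300d}$.

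Now let $d<60$. For $|G'|\le2J+1$, call an atom $a$ *rare over* $G'$ if one of the following holds.

- **(R1)** It is heavy over $G'$ and is not true.
- **(R2)** It is true, and $\Lambda/t<q(a\mid G')<1/\Lambda$.
- **(R3)** $q(a\mid G')<1/(\Lambda t)$.
- **(R4)** It is true, it is not heavy over $G'$, and its base is bad for $G'$.

These classes contribute to $\sum_a\nu_aq(a\mid G')$ at most $\kappa^2/\Lambda^4$, $2\kappa^5/\Lambda$, $3/\Lambda$ and $1/\Lambda$, respectively. Here we use (5), Lemma 3.3, the bound $\sum_a\nu_a\le3t$, and Lemma 3.4. Together they contribute at most $\kappa^6/\Lambda$.

We claim that each $C$ in the statement can be ordered so that some atom is rare over the union of $G$ and the preceding atoms. Given this claim, summing over ordered tuples with (10) bounds the sum by $d\kappa^{6d}/\Lambda\le\kappa^{-80d}$.

Since $C$ is dense, there are $D\subset C$ and $b\in C\setminus D$ such that $b$ is heavy over $G\cup D$. Choose them with $|D|$ minimum. If $b$ is rare over $G\cup D$, the claim holds. Otherwise $b$ is true and $q(b\mid G\cup D)\ge1/\Lambda$. In this case $D\ne\emptyset$, for otherwise $\{b\}$ would be dense and $C=\{b\}$ would be forced.

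Take $a\in D$ and put $G'=G\cup(D\setminus a)$. By the choice of $D$, neither $a$ nor $b$ is heavy over $G'$. If $a$ satisfies (R3) over $G'$, we are done. Otherwise the bases $u$ of $a$ and $v$ of $b$ satisfy $v\in\Gamma_{G'}(u)$, and there are two cases.

If $a$ is true, then $u$ is bad for $G'$ by (A2), so $a$ satisfies (R4) over $G'$. If $a$ is not true, then by (4) it satisfies (R1) over $G'\cup b$. In this last case we list $D\setminus a$ first, then $b$, and then $a$. □

**Proof of Theorem 3.2.** By (A1) and (6), $\Psi_x(y)\le0$ for every $x\in\mathcal F$. Hence

$$\sum_Aw(A)\beta_A\le0.\tag{11}$$

Group the non-zero terms according to the core $K$ of $A$, and apply Lemmas 3.6 and 3.7, the latter to arrays of Type I. The group $K=\emptyset$ contributes at least

$$\frac12-\sum_{j\ge1}\Lambda^{-j}=\frac12-o(1).$$

A group with $K\ne\emptyset$ contributes at most $2\kappa^{3|K|}q(K)\nu_K$ in absolute value.

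We estimate the sum of $q(K)\nu_K$ over the cores of size $j\ge1$ which appear. Such a core is a disjoint union of circuits $C_1,C_2,\dots$, each over the union of its predecessors, and

$$q(K)=\prod_iq(C_i\mid C_1\cup\dots\cup C_{i-1}).$$

By Lemma 3.6(3), its atoms occur together in some member. Fix the sizes of the circuits and specify which of them are forced. This can be done in at most $3^j$ ways. For each choice we sum over the circuits from the last to the first.

Suppose that at least $j/5$ atoms lie in unforced circuits. Use Lemma 3.8 for these circuits and (10) for the forced ones. The sum is at most $\kappa^{-16j}\kappa^{6j}=\kappa^{-10j}$.

Suppose that fewer than $j/5$ atoms lie in unforced circuits. By (10), the atoms forced over any one context have total $\nu$-weight at most $\kappa^6\Lambda$. Hence the sum of $\nu_K$ is at most $(3t)^{j/5}(\kappa^6\Lambda)^j$. Lemma 3.6(3) gives $q(K)\le(\Lambda^2/t)^{j/3}$. Since $t=\Lambda^{60}$, the sum of $q(K)\nu_K$ is at most

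$$(2\kappa^6\Lambda^{-19/3})^j\le\kappa^{-10j}.$$

All non-empty cores together therefore contribute at most $2\sum_{j\ge1}(3\kappa^{-7})^j=o(1)$. The left side of (11) is thus positive, a contradiction. □

## 4. Generation of catalogues

Fix a non-empty $F$ and a term $P$ covering no point of $F$, and put $B=\mathrm{Lit}(P)$. We describe a procedure which examines a point $X$ in search of a false literal of $B$. On a typical negative point, its run will have a short description which can be decoded without knowing $B$. The catalogue is obtained by decoding all short descriptions.

### 4.1. Scanning a point

The procedure maintains a set $U$ of *live* literals and a subfamily $\mathcal F$ of $F$. Each member of $\mathcal F$ is regarded as the set of its false live literals, and $q$ refers to the current family. Initially all literals are live and $\mathcal F=F$.

To *query* a literal is to evaluate it at $X$, remove it from $U$, and keep in $\mathcal F$ only the points giving the same answer. If a queried literal of $B$ is false, $X$ is *rejected* at once. Otherwise, if $\mathcal F$ becomes empty, $X$ is *accepted*. Until the run ends, $B\cap U$ is a transversal of $\mathcal F$.

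We also need an auxiliary operation, called *peeling*. Start with a copy $\mathcal F'$ of $\mathcal F$, whose frequencies we denote by $q'$. While $\mathcal F'$ is non-empty and violates condition 3 of Definition 3.1, do the following. Take the first violating context $G$, and record

$$W=\{v:q'(v\mid G)>\Lambda/t\},\qquad\mu=\sum_{v\in W}q'(v\mid G).$$

Then remove from $\mathcal F'$ all members $x$ with $|x\cap W|\ge\mu/2$.

**Algorithm 1.** Scanning a point

Until the run ends, repeatedly execute the first applicable step.

*Step 1:* If some live $u$ has $q(u)>1/k$, take the first such $u$. If $u\in B$, query it. Otherwise remove it from $U$ without a query.

*Step 2:* If some live $u$ has $q(u)<k/N$, query the first such $u$.

*Step 3:* If this step has not been executed before, remove from $\mathcal F$ all members with more than $R=8N/k$ elements.

*Step 4:* If $|B\cap U|>t$, query the literals of the set $V$ given by Lemma 4.1.

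*Step 5:* If peeling removes at least half of the members, query the literals of the set $V$ given by Lemma 4.2.

*Step 6:* Apply Theorem 3.2 to the peeled family $\mathcal F'$ and the transversal $B\cap U$, and query the literals of $W_\sigma$.

In Steps 4–6, all members have at most $R\le t$ elements, and all frequencies $q(u)$ lie between $k/N$ and $1/k$. In Step 6 we have $q'(u)\le2/k\le\Lambda/t$, so $\mathcal F'$ is indeed diffuse. Whenever several sets or strings are suitable, we take the first one.

Every step other than Step 3 removes a literal from $U$, so the algorithm terminates. For fixed $F$ and $B$, it is a deterministic decision tree.

For the analysis, let $X$ be uniform in $F$. Call $X$ *lost* if it is removed in Step 3, and disregard the rest of its run. Conditional on reaching any given state without being lost, $X$ is then uniform in $\mathcal F$.

The sets $V$ come from the standard construction of limited independence by random polynomials over a field of characteristic 2. If $\theta\ge1/\mathrm{poly}(n)$ is a power of $1/2$, a seed of $O(\ell\log n)$ bits selects each literal with probability $\theta$, with $\ell$-wise independence. Write $e(V)$ for the average of $|x\cap V|$ over $x\in\mathcal F$.

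**Lemma 4.1.** *In Step 4 there is a set $V\subseteq U$, given by a seed of $O(\log n)$ bits, such that the fraction $p(V)$ of members meeting $B\cap V$ satisfies $1+e(V)\le2k\,p(V)$.*

**Proof.** Select literals pairwise independently, with $1/(2R)<\theta\le1/R$. Then $\mathbb E\,e(V)\le1$. A member having $h\le R$ elements in $B$ meets $B\cap V$ with probability at least $\theta h-\theta^2h^2/2\ge\theta h/2$. The average of $h$ is at least $tk/N$. By (1),

$$\mathbb E\,p(V)\ge\frac{tk^2}{32N^2}\ge\frac1k.$$

Thus $2k\,p(V)-1-e(V)$ has non-negative expectation. □

**Lemma 4.2.** *In Step 5 there is a non-empty set $V\subseteq U$, given by a seed of $O(\Lambda\log n)$ bits, with $e(V)\le3\sqrt t$ and with the following property. Let $U'$ be the live set when one of Steps 4–6 is next begun, with $U'=\emptyset$ if this never happens. Then a uniform member $x$ of $\mathcal F$ satisfies $\mathbb E|x\setminus U'|\ge t/(40\Lambda^4)$.*

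**Proof.** The pairs $(W_i,\mu_i)$ recorded by peeling satisfy

$$t/\Lambda^4<\mu_i\le t,\qquad|W_i|\le\mu_it/\Lambda.$$

Each use of a context removes at least a fraction $\mu_i/(2t)\ge1/(2\Lambda^4)$ of the remaining members containing it. Since $|F|\le2^n$, each context is used $O(\Lambda^4n)$ times. There are therefore at most $2^{\kappa^4}$ recorded pairs.

Select literals $\Lambda$-wise independently with $\theta=t^{-1/2}$. We use the inequality of Bellare and Rompel [6]: if $Z$ is a sum of $\ell$-wise independent variables with values in $[0,1]$, where $\ell\ge4$ is even, then

$$\Pr(|Z-\mathbb EZ|\ge a)\le8\left(\frac{\ell\,\mathbb EZ+\ell^2}{a^2}\right)^{\ell/2}.$$

Call a member $x$ *atypical* if, for some $i$,

$$\big|\,|x\cap W_i\cap V|-\theta|x\cap W_i|\,\big|\ge\theta t/(8\Lambda^4).$$

For fixed $x$ and $i$ we have $\mathbb EZ\le\Lambda^{30}$ and $a=\Lambda^{26}/8$, so this event has probability at most $2^{-\Lambda}$. By the union bound and Markov's inequality, some $V$ has $e(V)\le3\sqrt t$ and makes at most a fraction $1/t$ of the members atypical. Fix this $V$.

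Let $i(x)$ be the first index, if there is one, with $|x\cap W_i\cap V|\ge\theta\mu_i/4$. It exists for every typical member removed by peeling; in particular $V\ne\emptyset$. Whenever it exists and $x$ is typical, $|x\cap W_{i(x)}|\ge\mu_{i(x)}/8$.

The answers on $V$ determine $i=i(x)$. When one of Steps 4–6 is next begun, all frequencies are at most $1/k$. Conditional on the run up to that time, the expectation of $|x\cap W_i\cap U'|$ is therefore at most $|W_i|/k\le\mu_i/16$. If there is no such time, this quantity is 0. It follows that

$$\mathbb E|x\setminus U'|\ge\Big(\frac12-\frac1t\Big)\frac t{16\Lambda^4}-\frac1t\cdot\frac t{16}\ge\frac t{40\Lambda^4}.\qquad\square$$

We define the *cost* of a run by charging one unit for each query in Step 1, one unit for each query answered "false", and one unit for each bit of a seed or string used in Steps 4–6.

**Lemma 4.3.** *For $X$ uniform in $F$, the probability of being lost is at most $1/8$. The expected cost incurred until $X$ is rejected or lost is $O(k\log n)$.*

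**Proof.** When Step 3 is executed, the average size of a member is at most $N/k$. This gives the first statement. We bound the cost step by step.

Each query in Step 1 rejects $X$ with conditional probability more than $1/k$. The expected number of these queries is thus at most $k$.

Step 2 makes at most $N$ queries, each answered "false" with conditional probability less than $k/N$. Its expected total cost is at most $k$.

An execution of Step 4 rejects $X$ with probability $p(V)$. By Lemma 4.1, its expected cost is $O(k\log n)\,p(V)$. Since $X$ is rejected at most once, the expected total is $O(k\log n)$.

After Step 3, $X$ has at most $t$ false live literals. By Lemma 4.2, the expected number of executions of Step 5 is at most $40\Lambda^4$. Each has expected cost $O(\sqrt t)$, so the total is $O(\Lambda^{34})=O(k)$.

An execution of Step 6 has expected cost at most

$$|\sigma|+|W_\sigma|/k\le\sqrt\kappa\,\big(|\sigma|+|W_\sigma|/t\big)<|B\cap W_\sigma|/\sqrt\kappa .$$

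The sets $W_\sigma$ used in one run are disjoint, and they contain at most $t$ elements of $B$ altogether. The expected total is at most $t/\sqrt\kappa=k$. □

### 4.2. From scans to catalogues

**Lemma 4.4.** *A $\frac14$-catalogue for $F$ with $2^{O(k\log^2n)}$ terms can be computed in time $2^{O(k\log^2n)}\mathrm{poly}(|F|)$.*

**Proof.** Choose $K_0=O(k\log n)$ which is at least $k$ and at least eight times the bound of Lemma 4.3. Modify Algorithm 1 so that it also accepts as soon as its cost exceeds $K_0$.

Each accepting run defines a term, namely the conjunction of its answers. These terms correspond to leaves of a decision tree, so they are pairwise disjoint. No point of $S(P)$ is ever rejected, so they cover $S(P)$.

A point of $F$ remains in $\mathcal F$ unless it is lost. It can therefore be accepted only if it is lost or its cost exceeds $K_0$. By Lemma 4.3 and Markov's inequality, the terms cover at most $|F|/4$ negative points.

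It remains to list these terms without knowing $B$. Encode an accepting run by

- the literals queried in Step 1;
- the literals answered "false";
- the step number, and the seed or string, of each execution of Steps 4–6;
- the total number of queries.

Every seed or string has length at most $k$. The cost of the run is therefore at most $2K_0$, and its encoding has $O(K_0\log n)$ bits.

Given $F$ and the encoding, the run can be replayed without $B$ or $X$. Indeed, the current family determines whether Steps 1–3 apply and which literal they consider. It also determines the result of peeling. The encoding supplies everything else. By Theorem 3.2, a replay takes time $2^{O(\sqrt t)}\mathrm{poly}(|F|)$.

Replay all encodings of this length, discard those which are malformed or give contradictory answers, and list the resulting terms. This list contains the required terms for every $P$. □

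**Theorem 4.5.** *Let $c=10^{-7}$. Given $F$ and $0<\varepsilon<1$, one can compute deterministically an $\varepsilon$-catalogue for $F$ with at most*

$$2^{O(k\log^2n\,\log(2/\varepsilon))}\le2^{O(n^{1/2-c}\log(2/\varepsilon))}$$

*terms. The running time obeys the same bound, multiplied by $\mathrm{poly}(|F|)$.*

**Proof.** Let $\mathcal L_0$ consist of the empty term. Given $\mathcal L_i$, apply Lemma 4.4 to $F\cap S(C)$ for each $C\in\mathcal L_i$. If this set is empty, use the catalogue consisting of the empty term. Let $\mathcal L_{i+1}$ consist of the non-contradictory conjunctions of each $C$ with the terms of its catalogue.

We claim that $\mathcal L_i$ is a $4^{-i}$-catalogue. Suppose that $S(P)$ is covered by disjoint terms of $\mathcal L_i$. For each such term $C$, the term $P$ covers no point of $F\cap S(C)$. Hence $S(P)\cap S(C)$ is covered by disjoint terms of $\mathcal L_{i+1}$ which lie in $S(C)$ and cover at most a quarter of $F\cap S(C)$. The claim follows by induction.

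Take $i=\lceil\log_4(1/\varepsilon)\rceil$ and use (2). □

## 5. Pareto-optimal theories and learning

A catalogue serves all patterns at once, including those of an unknown smallest theory. The construction of a theory thus becomes an ordinary set covering problem.

**Theorem 5.1.** *Suppose that a pdBf $(T,F)$ has a theory with at most $s$ patterns, and let $0<\varepsilon<1$. There is a bound*

$$L=2^{O(n^{1/2-c}\log(2s/\varepsilon))},$$

*independent of $|T|$ and $|F|$, with the following property. Given $(T,F)$, $s$ and $\varepsilon$, one can compute in time $\mathrm{poly}(L,|T|,|F|)$ a subset $F'\subseteq F$ with $|F'|\ge(1-\varepsilon)|F|$, and a theory of $(T,F')$ with at most $L$ patterns. These patterns can be chosen to be all strong and spanned, or all strong and prime, with respect to $(T,F')$.*

**Proof.** Compute an $\varepsilon'$-catalogue for $F$, where $\varepsilon'=\varepsilon/(s(n+1))$. By Theorem 4.5 and (2), its size has a bound $L$ of the stated form. Give each term a weight equal to the number of negative points it covers.

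Replace each of the $s$ patterns of a theory by its catalogued terms. This shows that $T$ has a cover by catalogued terms of total weight at most $s\varepsilon'|F|$.

The greedy algorithm for weighted set covering finds a cover whose weight is at most $1+\ln|T|\le n+1$ times the optimum [7]. Its terms therefore cover at most $\varepsilon|F|$ negative points. Let $F'$ consist of the other negative points. The chosen terms form a theory of $(T,F')$.

Finally, every pattern can be transformed in polynomial time into a strong spanned pattern, or into a strong prime pattern, which still covers its positive points [9, Algorithm 3 and Remark 4.9]. Apply this transformation to each chosen term. □

In the PAC model, the learner receives independent points from an unknown distribution on $\{0,1\}^n$, labeled by an unknown target function. The *error* of a hypothesis is the probability that it disagrees with the target on a new point from the same distribution.

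**Theorem 5.2.** *Let $c=10^{-7}$. There is an algorithm which is given $n$, $s$ and $\varepsilon,\delta\in(0,1)$, and has the following property. For every distribution, and every target DNF with at most $s$ terms, it outputs with probability at least $1-\delta$ a DNF of error at most $\varepsilon$. It uses only random labeled examples, and its running time is*

$$2^{O(n^{1/2-c}\log(2s/\varepsilon))}\,\mathrm{poly}(\log(2/\delta)).$$

*If $s$, $1/\varepsilon$ and $1/\delta$ are polynomial in $n$, the running time is $2^{O(n^{1/2-c})}$.*

**Proof.** Let $L$ be the bound of Theorem 5.1 for $s$ and $\varepsilon/2$, and put

$$m=\left\lceil\frac8\varepsilon\big(2nL+\ln(1/\delta)\big)\right\rceil .$$

Suppose first that $m\le2^n$. Draw $m$ examples. The terms of the target which cover a positive example form a theory of the sample. By Theorem 5.1 we find a DNF with at most $L$ terms which errs on at most $\varepsilon m/2$ examples.

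There are at most $(3^n+1)^L\le e^{2nL}$ DNFs with at most $L$ terms. By the Chernoff bound, a fixed DNF of error more than $\varepsilon$ errs on at most $\varepsilon m/2$ examples with probability at most $e^{-\varepsilon m/8}$. By the union bound, the algorithm fails with probability at most $\delta$.

If $m>2^n$, draw $\lceil(2^n+\ln(1/\delta))/\varepsilon\rceil$ examples and output the disjunction of the minterms of the positive ones. A union bound over all Boolean functions gives the same guarantee.

In both cases the running time is polynomial in $m$ and $1/\varepsilon$. For polynomial $s$ and $1/\varepsilon$, the first bound of Theorem 4.5 lets us take $\log L=O(k\log^3n)$, which is $O(n^{1/2-c})$ by (2). □

**Remark 5.3.** Proper exact learning of polynomial-size DNFs from equivalence queries requires time $2^{\Omega(\sqrt{n\log n})}$ [10]. Theorem 5.2 shows that this lower bound does not extend to proper learning from random examples with inverse polynomial error.

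## 6. Conclusions

The strong patterns of a data set may be too numerous to generate. We have shown that, if an $\varepsilon$ fraction of the negative observations may be covered, one catalogue of $2^{O(n^{1/2-c}\log(2/\varepsilon))}$ terms can stand in for all of them. For polynomial-size targets and inverse polynomial error, this gives a distribution-free algorithm with DNF hypotheses whose exponent is below $1/2$.

Two limitations should be kept in mind. First, the constant $c$ is very small. Second, the argument uses in an essential way that the pattern being replaced covers no negative observation at all, so it gives no guarantee for noisy labels.

The main remaining question is the smallest size that can be guaranteed for a $\frac14$-catalogue. By the arguments of Theorem 4.5 and Section 5, a construction in time $2^{O(n^\alpha)}\mathrm{poly}(|F|)$ of such catalogues with $2^{O(n^\alpha)}$ terms would properly learn polynomial-size DNFs, to inverse polynomial error, in time $2^{\tilde O(n^\alpha)}$.
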